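\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tent}{\mathrm{tent}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\band}{\mathrm{band}}
\newcommand{\level}{\mathrm{level}}

\title{Parallel Shortest Paths with Linear Work and Sublinear Depth\\ for Non-Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-standing question in parallel computing is whether single-source shortest paths (SSSP) can be computed in $o(n)$ depth with no more work than Dijkstra's algorithm. For real edge weights, the known algorithms with sublinear worst-case depth exceed this work by an unbounded factor, even on dense graphs. We give a positive answer for all directed graphs with non-negative real weights whose average degree exceeds a fixed power of $\log n$.

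For every fixed $\eps>0$ there is a constant $c$ such that, when $m\ge n\log^c n$, our Las Vegas algorithm uses $O(m)$ work and $O(n(n/m)^{1/2-\eps})$ depth with high probability on a CREW PRAM. On sparser graphs it attains $o(n)$ depth with $n\log^{O(1)}n$ work. The main ingredient is a priority queue with bulk updates that forecasts, at constant amortized cost per edge, which edges Dijkstra's algorithm may need next. For graphs given as a weight matrix and block size $B\le n^{1/13}$, we also obtain $O(n^2/(pB)+n^{1/2+\eps}\sqrt B)$ parallel I/Os on $p$ processors with high probability.
\end{abstract}

\section{Introduction}
Modern hardware offers thousands of cores, but an algorithm gains from them only if it can keep them busy without creating extra work. An algorithm is \emph{work-efficient} if its total number of operations is within a constant factor of that of its sequential counterpart.

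Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, non-negative real weights $w$, and a source $s$. The single-source shortest paths (SSSP) problem asks for the distance $\dist(v)$ from $s$ to each vertex $v$. Dijkstra's algorithm with a Fibonacci heap~\cite{ft} takes $O(m+n\log n)$ operations, which is optimal when $m\ge n\log n$. However, it settles one vertex at a time.

Whether the same work can be combined with $o(n)$ depth has been asked for more than 25 years (see, e.g., Meyer and Sanders~\cite{ms}). Berney, Iacono, Karsin, and Sitchinava~\cite{biks} take this question as their point of departure. They single out dense graphs of large diameter, on which the usual GPU implementations perform poorly, and design a parallel, cache-efficient priority queue for them. Their algorithm still takes $n$ rounds. In this work, we show that linear work and sublinear depth can be achieved together on these graphs, and on all graphs of sufficiently large polylogarithmic average degree.

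\subsection{SSSP}
Previous algorithms with sublinear worst-case depth pay for it in work. Spencer~\cite{spencer} obtains $\Ot(m+nt^2)$ work and $\Ot(n/t)$ depth for polynomially bounded integer weights\footnote{$\Ot$ hides a factor $\log^{O(1)}n$. In our own bounds, the exponent may depend on the constant $\eps$.} by storing a list of nearby vertices for each vertex. Shi and Spencer~\cite{ss} obtain this tradeoff for undirected graphs with real weights.

For polynomially bounded integer weights, Cao and Fineman~\cite{cf} and Rozho\v{n} et al.~\cite{rhmgz} achieve $\Ot(m)$ work and $n^{1/2+o(1)}$ depth. Ashvinkumar et al.~\cite{abps} and Hoppenworth et al.~\cite{hlmt} lower the depth on non-sparse graphs. These algorithms have smaller depth than ours, but they rely on scaling the weights and have polylogarithmic work overhead.

For directed graphs with real weights, Karczmarz, Nadara, and Soko{\l}owski~\cite{kns} gave the first algorithm with sublinear depth and $\Ot(m)$ work on dense graphs. Hair, Li, Li, and Zhang~\cite{hllz} improved the tradeoff to $m^{1+o(1)}+n^{1+o(1)}t^2$ work and $\Ot(n/t)$ depth, deterministically. These two results are the closest to ours. To our knowledge, no work-efficient algorithm with $o(n)$ depth was known for real weights, even when $m=\Theta(n^2)$.

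\subsection{Priority Queues}
A second line of research keeps the $n$ rounds of Dijkstra's algorithm and makes each round fast. Relaxed heaps~\cite{dgst} give a work-efficient algorithm of depth $O(n\log n)$. The queue of Brodal et al.~\cite{btz} gives depth $O(n)$ with $O(m\log n)$ work. The parallel bucket heap~\cite{biks} relaxes the edges of a vertex in one cache-efficient bulk update, and its I/O analysis allows $O(\log n)$ processors. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Work & Depth\\\hline
Relaxed heaps~\cite{dgst} & $O(m+n\log n)$ & $O(n\log n)$\\
Brodal et al.~\cite{btz} & $O(m\log n)$ & $O(n)$\\
Parallel bucket heap~\cite{biks} & $O(n+m+dn\log(n/d))$ & $O(n(1+\log d))$\\
Karczmarz et al.~\cite{kns}, $t\le n^{1/17}$ & $\Ot(m+n^{9/5}t^{17/5})$ & $\Ot(n/t)$\\
Hair et al.~\cite{hllz} & $m^{1+o(1)}+n^{1+o(1)}t^2$ & $\Ot(n/t)$\\\hline
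This work & $O(m)+\Ot(nt^{2+\eps})$ & $\Ot(n/t^{1-\eps})$\\
This work, $m\ge n\log^c n$ & $O(m)$ & $O(n(n/m)^{1/2-\eps})$\\\hline
\end{tabular}
\caption{Directed SSSP with non-negative real weights. Here $d$ is the maximum degree and $1\le t\le n$ is a parameter. Our bounds hold with high probability, and $c$ depends on $\eps$.}
\label{tab}
\end{table}

To settle $t$ vertices in one round, an algorithm must look beyond the contents of its queue. The algorithms of~\cite{kns,hllz} do so by consulting the lightest edges from unsettled vertices to other unsettled vertices. These edges change as their heads are settled, and a vertex may run through its whole adjacency list in order of weight. With linear work we cannot afford to sort that list, or to spend logarithmic time on each change of a tentative distance. This is the obstacle that we remove.

\subsection{Models of Computation}
We measure \emph{work} and \emph{depth} on a randomized CREW PRAM with $O(\log n)$-bit integers. Weights are only added and compared, at unit cost. The graph has no loops or parallel edges and is given by unsorted arrays of outgoing edges. We assume that $n$ is sufficiently large. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-a}$ for any fixed $a$. Our algorithms always return correct distances.

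We use standard primitives~\cite{jaja,bfs}. Prefix sums, compaction, and selection on $z$ items take $O(z)$ work and $\Ot(1)$ depth. Sorting $z$ items, applying $z$ operations to balanced search trees, and reporting the $z$ smallest items of a tree take $\Ot(z)$ work and $\Ot(1)$ depth.

In the CREW Parallel External Memory (PEM) model~\cite{pem}, each of $p$ processors has an internal memory of $M$ words. In one \emph{parallel I/O}, each processor can transfer a block of $B$ consecutive words to or from shared memory.

\subsection{Our Contributions}
For every fixed $\eps>0$, we solve SSSP with $O(m)+\Ot(nt^{2+\eps})$ work and $\Ot(n/t^{1-\eps})$ depth w.h.p.\ (Theorem~\ref{thm:main}). When $m\ge n\log^c n$, this gives a work-efficient algorithm with $o(n)$ depth (Corollary~\ref{cor}). For $m=\Theta(n^2)$, the work is $O(n^2)$ and the depth is $O(n^{1/2+\eps})$. For a weight matrix and $B\le n^{1/13}$, the parallel I/O cost matches that of reading the input, on up to $n^{3/2-\eps}/B^{3/2}$ processors (Theorem~\ref{thm:io}). We do not obtain work-efficiency below the stated density.

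The algorithm has two parts. The first is a search structure that looks $t$ vertices ahead. It adapts the layered near-lists of Hair et al.~\cite{hllz} to a graph that also receives insertions, and the exponent of our tradeoff is theirs up to $\eps$. The second part, which is the main contribution, selects a small set of edges online. Only these edges are given to the search structure, and every other edge costs amortized constant work.

The selection rests on two observations. First, suppose that many edges of $y$ are much lighter, in rank, than those already relaxed into their heads. Then we can ignore $y$ for now, because settling it would make so many other edges useless that we can afford to end the round. Second, for most edges of the remaining vertices, the edge becomes useless well before its head is settled, and the history of the head predicts when. We group edges by this prediction and show that the lightest edges of a group need to be selected only a constant number of times, in an amortized sense.

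Section~\ref{sec:ds} describes the data structures and the algorithm. Section~\ref{sec:analysis} proves correctness and the PRAM and PEM bounds, and Section~\ref{sec:conc} concludes.

\section{A Priority Queue with Lookahead}
\label{sec:ds}
Fix $0<\eps<1$ and an integer $1\le t\le n$. Let $k=\lceil t^{\eps}\rceil$ and $L=\lceil1/\eps\rceil$, so that $k^L\ge t$.

\subsection{Search Structure}
We consider a dynamic graph whose \emph{nodes} are either \emph{on} or \emph{off}. Each node stores outgoing edges with non-negative weights and distinct heads. The \emph{current graph} is induced by the nodes that are on. Initially all nodes are off and store no edges. An \emph{update} of a node sets its status and may replace its outgoing edges. A \emph{batch} consists of updates of at most $t$ distinct nodes.

A \emph{labeling} $F$ assigns real labels to some of the nodes that are on. We say that $F$ \emph{$q$-covers} $(v,\alpha)$ if $F(v)\le\alpha$, or if $F$ has at least $q$ labels that are at most $\alpha$. Given a labeling $A(u)$ for each node $u$, a \emph{step} replaces $F$ by the pointwise minimum of $F$ and the shifted labelings $F(u)+A(u)$, and then keeps the $q$ smallest labels. The following facts are immediate from the two cases in the definition.
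\begin{enumerate}
\item[(C1)] Keeping only the $q$ smallest labels preserves every $q$-covered pair.
\item[(C2)] If $F$ $q$-covers $(v,\alpha)$ for $q$ distinct nodes $v$, then $F$ has $q$ labels that are at most $\alpha$.
\item[(C3)] A step preserves every $q$-covered pair. If $F$ $q$-covers $(u,\alpha)$ and $A(u)$ $q$-covers $(v,\beta)$ with $\beta\ge0$, then the result $q$-covers $(v,\alpha+\beta)$.
\end{enumerate}

An \emph{$(h,q)$-structure} supports a read-only query $\textsc{Search}(F)$. It maps a labeling $F$ of at most $q$ nodes to a labeling $F'$ of at most $q$ nodes, with two properties.
\begin{enumerate}
\item[(S1)] Each label $F'(v)$ equals some $F(u)$ plus the weight of a walk from $u$ to $v$ whose edges have each been stored at some time.
\item[(S2)] If $F$ $q$-covers $(u,\alpha)$ and $P$ is a path of at most $h$ edges from $u$ to $v$ in the current graph, then $F'$ $q$-covers $(v,\alpha+w(P))$.
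\end{enumerate}

\begin{lemma}
\label{lem:search}
Suppose that stored in-degrees and out-degrees never exceed $\Delta$, and that the numbers of nodes and batches are at most a fixed polynomial in $n$. There is a deterministic $(\infty,t)$-structure that processes $b$ batches in $\Ot(bt(\Delta+kt^2))$ total work and $\Ot(bk)$ total depth. A query takes $\Ot(t^2)$ work and $\Ot(1)$ depth.
\end{lemma}

The near-lists in the proof come from~\cite{spencer}, the heavy nodes from~\cite{kns}, and the two hierarchies and the construction in groups from~\cite{hllz}. The structure of~\cite{hllz} supports deletions and rollback. To allow insertions, we rebuild on a binary-counter schedule in the style of Bentley and Saxe~\cite{bs}.

\begin{proof}
For a $(1,q)$-structure, each node keeps a search tree of its edges to nodes that are on, ordered by weight. An update costs $\Ot(\Delta)$ work. A query is one \emph{edge step}, in which $A(u)$ consists of the $q$ lightest edges in the tree of $u$.

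Now let $t\le q=O(t)$. We build a $(kh,q)$-structure from an \emph{inner} $(h,2q)$-structure and a $(1,q)$-structure. Every batch is first forwarded to both.

\emph{Tiers.} Choose $J=O(\log n)$ so that $2^J$ exceeds the numbers of nodes and batches. There are tiers $J,J-1,\dots,-J$, all built empty at the start. Tier $j$ has a set $S_j$ of sources, a set $Z_j$ of \emph{heavy} nodes, and, for each $u\in S_j\setminus Z_j$, a labeling of at most $2q$ nodes called the \emph{list} of $u$. An update of $v$ removes $v$ from all lists. A list is \emph{worn} once it has lost more than $q$ entries. A node is \emph{blocked} in tier $j$ if it is in $Z_j$ or has been updated since that tier was built. Tier $j$ \emph{serves} $u$ if it has an unworn list for $u$, and $u$ is blocked neither in tier $j$ nor in any existing lower tier.

After batch $i$, let $2^j$ be the largest power of two dividing $i$. We discard tiers $j,\dots,-J$ and build them again in this order. To build a tier $j$, let $S_j$ be the nodes that are on and not served. We process $S_j$ in successive groups of at most $t$ nodes. For all $u\notin Z_j$ in a group, in parallel, we compute the list of $u$ by applying the inner query $k$ times to $\{u\mapsto0\}$. Every node that now occurs in at least $8q$ lists of this tier is added to $Z_j$ and switched off in the inner structure. After the last group, we switch $Z_j$ on again in the inner structure.

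Each node occurs in at most $8q+t\le9q$ lists of the tier, and $|Z_j|\le|S_j|/4$. Immediately after tier $j$ is built, the only unserved nodes of the current graph lie in $Z_j$. The sets $S_j$ therefore shrink by a factor of four from each newly built tier to the next. Hence $Z_{-J}$ is empty, and every node of the current graph is served after each batch.

\emph{Queries.} We repeat the following $2J+1$ times: a step in which $A(u)$ is the list of $u$ in a tier that serves it, followed by an edge step. Property (S1) is inherited. For (S2), let $P$ have at most $kh$ edges and start at a node $u$ served by tier $j$. Let $P'$ be the maximal prefix of $P$ with no node blocked in tier $j$, and let $z$ be its last node. The path $P'$ was present in the inner graph when the list of $u$ was computed, so that list $2q$-covered $(z,w(P'))$. Since then it has lost at most $q$ entries, and $z$ is not one of them. It thus still $q$-covers the pair.

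By (C3), one repetition takes us along $P'$ and across the next edge of $P$, if there is one. The node reached is blocked in tier $j$, so it is served by a strictly lower tier. Thus $2J+1$ repetitions suffice.

\emph{Cost.} An \emph{event} at $u$ is an update of $u$ or the wearing of a list of $u$. An update removes at most $9q$ entries per tier, so there are $Y=O(btJ)$ events. Whenever tier $j$ is built, each node of $S_j$ lies in $Z_{j+1}$ or has had an event since tier $j+1$ was built. We find $S_j$ by testing these candidates. Let $X_j$ be their total number over all builds of tier $j$. Tier $j$ is built at most twice per build of tier $j+1$, so
\[
X_j\le 2\cdot X_{j+1}/4+2Y,\qquad X_J=0 .
\]
Hence $X_j\le4Y$. In total we compute $O(btJ^2)$ lists in $O(bJ^2)$ groups, and send $O(bJ^2)$ batches to the inner structure. Each list costs $\Ot(kt^2)$ work, and each group costs $\Ot(k)$ depth.

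We apply this construction $L$ times, starting from a $(1,2^Lt)$-structure. The number of batches grows by a factor $O(J^{2L})=\Ot(1)$, which gives a $(k^L,t)$-structure with the stated costs. Finally, if a simple path $P$ has more than $k^L\ge t$ edges, apply (S2) to its first $t$ nodes. By (C2), the output has $t$ labels that are at most $\alpha+w(P)$, so (S2) holds for $P$ as well.
\end{proof}

From now on, ``covers'' means ``$t$-covers''.

\subsection{Edge Buckets}
Let $\gamma\ge1$ be a constant, depending only on $\eps$, that we fix later. Let $\lambda$ be the least power of two with $\lambda^{12}\ge\max\{m/n,\ t^2,\ \log^{12\gamma}n\}$, and set
\[
D=\lambda^{12},\qquad R=\lambda^{11}\lceil\log n\rceil^2 .
\]
Note that $t\le\lambda^6\le R/2$. We replace each vertex of out-degree greater than $D$ by a zero-weight path of copies. The first copy receives its incoming edges, and the copies share its outgoing edges. The resulting graph has $N\le3n$ vertices and out-degrees at most $D$, and the original distances are unchanged.

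The algorithm proceeds in rounds. \emph{Time} $i$ is the end of round $i$, and time $0$ is the end of initialization. A vertex is \emph{live} until it is settled. We will maintain the invariant that
\begin{equation}
\label{eq:order}
\text{settled vertices have correct distances, and no live vertex has a smaller distance.}
\end{equation}
For a live vertex $x\ne s$, let $\tent(x)$ be the minimum of $\dist(y)+w(y,x)$ over settled $y$, or $\infty$ if there is no such edge. Let $\tent(s)=0$.

\paragraph{Bands and levels.}
Order the edges by weight, breaking ties by index. Each edge is chosen as a \emph{splitter} with probability $\lambda^{-9}$ and as a \emph{probe} with probability $\lambda^{-2}$, all independently. For each vertex $x$, we sort the splitters and the probes that enter $x$. Let $g_x$ be the number of these splitters.

For an edge $e$ into $x$, let $\band(e)$ be the number of splitters into $x$ that precede or equal $e$. The edges into $x$ with the same value form a \emph{band}. Let $\level(x)$ be the minimum of $g_x$ and the values $\band(e)$ of the edges from settled vertices to $x$. An edge $e$ into a live vertex $x$ is
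\[
\text{\emph{low} if }\band(e)<\level(x),\quad
\text{\emph{current} if }\band(e)=\level(x),\quad
\text{\emph{dead} otherwise.}
\]
Edges into settled vertices are also dead. An edge can only move forward in the sequence low, current, dead. We do not compute the bands of all edges. The state of an edge is found in constant time, by comparing it with the splitters that bound band $\level(x)$.

If a dead edge $e=(y,x)$ has a live head, then some edge from a settled vertex to $x$ is no heavier than $e$. Therefore \eqref{eq:order} implies that
\begin{equation}
\label{eq:dead}
\tent(x)\le\dist(y)+w(e)\quad\text{for every dead edge $e=(y,x)$ with both ends live.}
\end{equation}

\paragraph{Forecasts.}
An \emph{epoch} of $x$ is a maximal interval of times during which $x$ is live and $\level(x)$ is constant. Its \emph{forecast} is the least number among $1,\lambda,\lambda^2,\dots$ that is at least the length of each of the preceding $\lambda$ epochs of $x$ (of all preceding epochs, if there are fewer). The forecast is known when the epoch begins. There will be at most $N$ rounds, so forecasts take $K=O(\log n/\log\lambda)$ different values.

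\paragraph{Buckets and windows.}
A vertex $y$ is \emph{asleep} until at most $\lambda^9$ of its outgoing probes are low. It then \emph{wakes}, and its outgoing edges that are not dead are distributed into at most $K$ \emph{buckets}, according to the forecasts of their heads at that time. An edge never moves to another bucket.

The operation \textsc{Fill} discards the dead edges of a bucket and selects the $R$ lightest remaining ones (all of them, if there are fewer) as the bucket's \emph{window}. We fill a bucket when it is created. We fill it again whenever it has edges outside its window and fewer than $t$ window edges have live heads. This maintains the following property at all times.
\begin{enumerate}
\item[(W)] If $y$ is awake and $e=(y,x)$ is not dead, then either $e$ is in a window, or $y$ has $t$ window edges with live heads that are no heavier than $e$.
\end{enumerate}
A settled vertex has no low outgoing edges, so it is awake. We continue to maintain its buckets.

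\subsection{Parallel Execution Sequence}
The windows of settled vertices feed a queue $Q$, and the windows of live vertices feed a graph $H$.

The queue $Q$ is a search tree of the live vertices $x$ with finite $\key(x)$. Initially $\key(s)=0$ and all other keys are infinite. The values $\tent(x)$ are kept in an array and are always up to date. At the end of a round, we copy $\tent(x)$ to $\key(x)$ for a live vertex $x$ only if
\begin{enumerate}
\item[(K1)] $\level(x)$ decreased in this round, or
\item[(K2)] an edge into $x$ lies in a window of a settled vertex, and that vertex was settled or that window was filled in this round.
\end{enumerate}

The graph $H$ is stored in the structure of Lemma~\ref{lem:search}. To bound its in-degrees, we represent each vertex $x$ by a sequence of nodes called \emph{ports}. The first port is $x$ itself, and each later port has a single zero-weight edge to the preceding one. When an edge into $x$ first enters a window of a live vertex, it is permanently assigned to the last port of $x$. A new port is opened if that one already has $R$ assigned edges. A live vertex stores its window edges, directed to their ports. A port is on from its creation until its vertex is settled.

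Thus a window edge $(y,x)$ with live ends corresponds to a path of the same weight from $y$ to $x$ in the current graph. Conversely, a walk along edges that have ever been stored in $H$ corresponds to a walk of the same weight in $G$. All degrees in $H$ are $O(KR)$.

To initialize, we draw the samples, wake the vertices that qualify, and create $Q$ and $H$. While $Q$ is not empty, we execute the following round.
\begin{enumerate}
\item Let $F_0$ consist of the $t$ smallest keys in $Q$ (all of them, if there are fewer). Let $F=\textsc{Search}(F_0)$.
\item Let $r$ be the largest label of $F$ if $F$ has $t$ labels, and let $r=\infty$ otherwise. Let $\delta(x)$ be the least label of a port of $x$, or $\infty$ if there is none. Let $r'$ be the minimum of $r$ and the values $\delta(y)$ of sleeping vertices $y$.
\item Settle every $x$ with finite $\delta(x)\le r'$, and report $\delta(x)$ as its distance.
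\item Relax the outgoing edges of these vertices, updating tentative distances, levels, and forecasts.
\item Wake vertices and fill buckets as required. Then update $Q$ and $H$.
\end{enumerate}
Vertices that remain live at the end are reported as unreachable.

\section{Analysis}
\label{sec:analysis}
\subsection{Correctness}
The two lemmas in this subsection hold for every outcome of the random choices.

\begin{lemma}
\label{lem:queue}
If \eqref{eq:order} has held so far, then the $t$ smallest keys in $Q$ cover $(x,\tent(x))$ for every live $x$ with finite $\tent(x)$.
\end{lemma}
\begin{proof}
By (C1), it suffices to consider the labeling formed by all keys. The claim is clear for $x=s$. Otherwise, let $i$ be the last round in which $\tent(x)$ decreased, and let $e=(y,x)$ be an edge that caused the decrease to the present value. By \eqref{eq:dead}, $e$ was not dead at time $i-1$.

If $e$ is dead now, then $\level(x)$ decreased in round $i$ or later, and (K1) gives $\key(x)=\tent(x)$. If $e$ is in a window, then (K2) gives the same equality. In the remaining case, (W) provides $t$ window edges $(y,x')$ with live heads that are no heavier than $e$. By (K2), each satisfies $\key(x')\le\dist(y)+w(y,x')\le\tent(x)$.
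\end{proof}

\begin{lemma}
\label{lem:correct}
Every round preserves \eqref{eq:order} and settles between $1$ and $t$ vertices. At termination, all reachable vertices are settled.
\end{lemma}
\begin{proof}
Every key is the weight of a walk from $s$, so (S1) gives $\delta(x)\ge\dist(x)$ for all $x$. We claim that $F(v)\le\dist(v)$ for every live $v$ with $\dist(v)<r'$.

Take a shortest path to $v$ and consider its maximal live suffix. The first vertex of this suffix has a correct tentative distance. Let $u$ be the last vertex of the suffix with $\tent(u)=\dist(u)$. By \eqref{eq:dead}, no edge after $u$ is dead. By Lemma~\ref{lem:queue}, $F_0$ covers $(u,\dist(u))$.

We show by induction that every edge $e=(y,x)$ after $u$ is in a window. The edges between $u$ and $y$ are in windows, so $F$ covers $(y,\dist(y))$ by (S2). Since $\dist(y)<r$, fewer than $t$ labels of $F$ are at most $\dist(y)$. Hence $F(y)\le\dist(y)<r'$, and $y$ is awake by the definition of $r'$. If $e$ were not in a window, then by (W) and (S2), $F$ would cover $(x',\dist(x))$ for $t$ distinct vertices $x'$. By (C2), it would have $t$ labels that are at most $\dist(x)<r$, a contradiction. This completes the induction. Consequently $F$ covers $(v,\dist(v))$, and the claim follows from $\dist(v)<r$.

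Every live vertex of distance less than $r'$ is therefore settled correctly. Any other vertex $x$ settled in the round satisfies $r'\le\dist(x)\le\delta(x)\le r'$. The vertices that remain live have distance at least $r'$, which proves \eqref{eq:order}.

The labeling $F$ is not empty, has at most $t$ labels, and its least label is at most $r'$. So the round settles between $1$ and $t$ vertices. If $Q$ is empty, then by Lemma~\ref{lem:queue} no live vertex has a finite tentative distance, and so none is reachable.
\end{proof}

\subsection{PRAM Analysis}
By Chernoff bounds, w.h.p.\ there are $O(n\lambda^3)$ splitters and $O(n\lambda^{10})$ probes. Moreover, w.h.p.\ every band has $O(\lambda^9\log n)$ edges, since $z$ given edges contain no splitter with probability at most $e^{-z/\lambda^9}$. We use these three bounds throughout.

We first show that most forecasts are accurate. Let $T\le N$ be the number of rounds. Let $\sigma(x)$ be the round in which $x$ is settled, or $T+1$ if it is never settled. An epoch $[a,a')$ of $x$ with forecast $f$ is \emph{regular} if
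\[
a'-a\ \le\ f\ \le\ \sigma(x)-a' .
\]

\begin{lemma}
\label{lem:epochs}
A vertex $x$ has $O((g_x/\lambda+\lambda^2)\log n)$ irregular epochs.
\end{lemma}
\begin{proof}
There are at most $g_x+1$ epochs. Write them as $[a_i,a_{i+1})$ for $i=0,1,\dots$, with forecasts $f_i$.

If epoch $i$ violates the first inequality, then each of the next $\lambda$ epochs has a forecast of at least $a_{i+1}-a_i>f_i$. Among $\lambda$ consecutive epochs, those that violate this inequality therefore have distinct forecasts. This gives at most $K\lceil(g_x+1)/\lambda\rceil$ violations.

Now suppose that epoch $i\ge\lambda$ violates the second inequality, and let $\rho_j=\sigma(x)-a_j$. The forecast is less than $\lambda$ times the length of the longest of the preceding $\lambda$ epochs. Hence
\[
\rho_{i+1}<f_i<\lambda(\rho_{i-\lambda}-\rho_{i+1}),
\qquad\text{so}\qquad
\rho_{i+1}<\frac{\lambda}{\lambda+1}\,\rho_{i-\lambda}.
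\]
The $\rho_j$ are decreasing non-negative integers bounded by $N+1$. For indices $i$ in one residue class modulo $\lambda+1$, the intervals $[i-\lambda,i+1]$ have disjoint interiors, so the class contains $O(\lambda\log n)$ violations. Summing over the classes and adding the first $\lambda$ epochs gives $O(\lambda^2\log n)$.
\end{proof}

An edge placed in a bucket is \emph{regular} if, at the time its tail wakes, it is current and its head is in a regular epoch. All other edges placed in buckets are \emph{irregular}.

\begin{lemma}
\label{lem:irregular}
With high probability, there are $O(nR)$ irregular edges.
\end{lemma}
\begin{proof}
Since $\sum_xg_x=O(n\lambda^3)$, Lemma~\ref{lem:epochs} gives $O(n\lambda^2\log n)$ irregular epochs in total. The edges into $x$ that are current during one epoch form a single band. These epochs thus account for $O(n\lambda^{11}\log^2n)=O(nR)$ edges.

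It remains to bound the set $E^*$ of edges that are low when their tails wake. The execution depends on the probes, so we take a union bound over executions. Fix the splitters. A \emph{history} specifies, for each vertex, when it wakes and when it is settled, if ever. There are at most $(N+2)^{2N}$ histories, and each determines a set $E^*$. In the actual execution, $E^*$ contains at most $N\lambda^9$ probes, by the waking rule. A fixed set of at least $4N\lambda^{11}$ edges contains at least $4N\lambda^9$ probes in expectation, so it contains at most $N\lambda^9$ with probability at most $e^{-N\lambda^9}$. Since $\lambda\ge\log n$, the union bound gives $|E^*|<4N\lambda^{11}$ w.h.p.
\end{proof}

\begin{lemma}
\label{lem:fills}
With high probability, there are $O(nK)$ calls to \textsc{Fill}, and they take $O(nD)$ total work.
\end{lemma}
\begin{proof}
Consider a bucket created at time $\tau$ for the forecast $f$. Let $e$ be a regular edge in it, and let $[a,a')$ be the epoch of its head $x$ that contains $\tau$. Then $e$ is dead from time $a'\le a+f\le\tau+f$ onwards, while $\sigma(x)\ge a'+f>\tau+f$. The number $\tau+f$ is the same for the whole bucket. Therefore, \emph{all regular edges of a bucket are dead before the head of any one of them is settled}.

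When the bucket is refilled, its old window has exactly $R$ edges, and more than $R-t\ge R/2$ of them have settled heads. If one of these edges is regular, the call discards all regular edges of the bucket. This happens at most once per bucket. Otherwise, the call discards at least $R/2$ irregular edges. By Lemma~\ref{lem:irregular}, this happens $O(n)$ times over all buckets.

A call consists of compaction and selection, so its work is linear in the size of the bucket. The initial calls and the refills of the first kind number at most $2NK$ and cost $O(1)$ per edge. Each refill of the second kind costs $O(D)$.
\end{proof}

\begin{lemma}
\label{lem:rounds}
With high probability, $H$ has $O(nK)$ nodes and receives $O(nK)$ updates, and there are $O(nK/t)$ rounds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fills}, all windows together have $O(nKR)$ entries, so $O(nK)$ ports are opened. Each port is switched on and off at most once, and each \textsc{Fill} causes at most one further update.

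A round with $r'=\infty$ is the last one. A round with $r'=r<\infty$ permanently switches off the $t$ nodes labeled by $F$, so there are $O(nK/t)$ such rounds. A round with $r'<r$ settles a sleeping vertex $y$. Before the round, $y$ had more than $\lambda^9$ low edges, whose heads were distinct live vertices of positive level. Each of these heads is settled or has its level decreased in the round. The sum of the levels of the live vertices therefore falls by more than $\lambda^9$. This sum starts at $O(n\lambda^3)$ and never increases, so there are $O(n/\lambda^6)=O(n/t)$ such rounds.
\end{proof}

\begin{theorem}
\label{thm:main}
For every fixed $0<\eps<1$ there is a constant $c$ such that, for every integer $1\le t\le n$, SSSP in directed graphs with non-negative real weights can be solved by a Las Vegas CREW PRAM algorithm that, with high probability, uses
\[
O(m+nt^{2+\eps}\log^cn)\ \text{work}\qquad\text{and}\qquad O\!\left(\frac{n\log^cn}{t^{1-\eps}}\right)\ \text{depth}.
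\]
\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:correct}. Splitting the vertices and drawing and sorting the samples take $O(nD)+\Ot(nR)$ work and $\Ot(1)$ depth. We account for the remaining operations by type.

\emph{Relaxations.} In Step~4, each newly settled vertex produces a list of its outgoing edges and the distances that they offer. For each head, we need the least offered distance and the lightest edge. We combine the at most $t$ lists in $L$ stages, each of which merges groups of $k$ lists. A group has its own scratch array indexed by vertices, into which its lists take turns to write the two minima. No list repeats a head, so the writes are exclusive. Compacting the entries that found an empty cell yields the heads of the merged list, and their cells are then read and cleared. This takes $O(1)$ work per edge and $\Ot(k)$ depth per round. The scratch arrays are initialized once, with $O(nt)$ work.

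For each live head, a constant number of comparisons now updates its tentative distance and tests whether its level decreases. Only in that case do we find the new level by binary search and compute a forecast. There are $O(n\lambda^3)$ such decreases, each costing $\Ot(\lambda)$ work.

\emph{Waking.} Each vertex counts its low outgoing probes. When a level decreases or a vertex is settled, the probes that stop being low form a range in the sorted array of that vertex. We sort them by tail and adjust the counters, at a total cost of $\Ot(1)$ per probe. Waking a vertex takes $O(D)$ work and $\Ot(1)$ depth: we count bucket sizes sequentially within chunks of $K$ edges, and then place the edges using prefix sums.

\emph{Windows and keys.} The calls to \textsc{Fill} cost $O(nD)$ work by Lemma~\ref{lem:fills}. Each of the $O(nKR)$ window entries is recorded in a search tree at its head. This lets us maintain the number of live heads in each window at a cost of $\Ot(1)$ per entry. Each entry invokes (K2) at most once, and (K1) is invoked $O(n\lambda^3)$ times. Thus the counters and $Q$ take $\Ot(nR)$ work in total and $\Ot(1)$ depth per round.

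\emph{Search.} By Lemma~\ref{lem:rounds}, the updates of $H$ form $\Ot(n/t)$ batches, and there are $\Ot(n/t)$ queries. Lemma~\ref{lem:search} with $\Delta=O(KR)$ bounds their cost by $\Ot(n(R+kt^2))$ work and $\Ot(nk/t)$ depth.

Altogether, the depth is $\Ot(nk/t)$ and the work is
\[
O(nD)+\Ot(nR)+\Ot(nkt^2).
\]
The exponents hidden by $\Ot$ do not depend on $\gamma$. Since $R=D\lceil\log n\rceil^2/\lambda$ and $\lambda\ge\log^\gamma n$, a sufficiently large $\gamma$ makes the second term $O(nD)$. The theorem follows because $nD=O(m+nt^2+n\log^{12\gamma}n)$.
\end{proof}

Taking $t$ to be a large enough power of $\log n$ gives $O(m)+n\log^{O(1)}n$ work and $o(n)$ depth on all graphs. On non-sparse graphs we can take $t$ larger at no cost.

\begin{corollary}
\label{cor}
For every fixed $0<\eps<1/2$ there is a constant $c$ such that SSSP in directed graphs with non-negative real weights and $m\ge n\log^cn$ edges can be solved with $O(m)$ work and $O(n(n/m)^{1/2-\eps})=o(n)$ depth, with high probability.
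\end{corollary}
\begin{proof}
Let $d=m/n$. Apply Theorem~\ref{thm:main} with $\eps/4$ in place of $\eps$ and $t=\lceil d^{1/2-\eps/4}\rceil$, and let $c_0$ be its constant. Then $t^{2+\eps/4}=O(d^{1-\eps/4})$ and $t^{1-\eps/4}\ge d^{1/2-\eps/2}$. For $c=4c_0/\eps$ we have $\log^{c_0}n\le d^{\eps/4}$, and both bounds follow.
\end{proof}

A shortest path tree can be obtained within the same bounds. Replace each weight $w(e)$ by the lexicographically ordered pair $(w(e),1)$, and let each label carry the last graph edge of its walk. The proofs are unchanged, and the recorded edges form a tree because every cycle now has positive weight.

\subsection{I/O Analysis}
For a weight matrix, the operations that touch every edge can be implemented as scans. All other operations are rare enough that each can be charged a full I/O.

\begin{theorem}
\label{thm:io}
Fix $0<\eps<1/2$. Let a directed graph with non-negative real weights be given as an $n\times n$ row-major matrix. If $B\le n^{1/13}$ and $M$ is at least a sufficiently large constant times $B$, then SSSP can be solved on $p$ processors in the CREW PEM model using, with high probability,
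\[
O\!\left(\frac{n^2}{pB}+n^{1/2+\eps}\sqrt B\right)
\]
parallel I/Os.
\end{theorem}
\begin{proof}
Run the algorithm with $\eta=\eps/4$ in place of $\eps$, with $t=\lceil n^{1/2-\eta}/\sqrt B\rceil$, and with the upper bound $n^2$ in place of $m$. No vertex is split, $\lambda=\Theta(n^{1/12})$, $R=\Ot(n^{11/12})$, and $K=O(1)$. In particular, there are $O(n)$ calls to \textsc{Fill}.

A PRAM operation can be simulated with $O(1)$ I/Os by storing each memory cell in its own block. We do this for the $\Ot(n(R+kt^2))$ work in the proof of Theorem~\ref{thm:main}, and for an additional $\Ot(n)$ work per round. Since $t\ge n^{1/3}$, the total is
\[
\Ot\left(n^{23/12}+n^{2-\eta}/B+n^{5/3}\right)=O(n^2/B).
\]
The allowance per round pays for updating the tentative distances and levels of all vertices. It also pays for packing each vertex's status, bounding splitters, and forecast into contiguous arrays, by pairwise merging in $O(\log B)$ steps. Scanning a row alongside these arrays determines the states of all its edges with $O(n/B)$ I/Os. If a scan marks $z$ entries, we can extract them with $O(n/B)+\Ot(z)$ I/Os, using prefix sums on the counts per block and a binary search for each entry. Auxiliary rows are padded to whole blocks, so that writes are exclusive.

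Four operations remain. The initial samples are drawn by marking and extraction. Relaxation takes coordinatewise minima over the newly settled rows along a binary tree, at a cost of $O(n/B)$ per row. Waking scans a row and writes its bucket numbers to an auxiliary row. For \textsc{Fill}, we use sampling as in Floyd and Rivest~\cite{fr}. One scan marks each edge of the bucket that is not dead with probability $1/\lambda$. We extract and sort the marked edges and take the $\lceil2R/\lambda\rceil$-th lightest as a threshold, or $\infty$ if there are too few. A second scan marks the edges of the bucket that are not dead and do not exceed the threshold, and we extract and sort these. By Chernoff bounds, w.h.p.\ both extracted sets have size $O(R)$, and the second contains the desired window. If a finite threshold yields fewer than $R$ edges, we sort the whole bucket instead. Thus w.h.p.\ each call costs $O(n/B)+\Ot(R)=O(n/B)$ I/Os.

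The computation consists of $\Ot(nk/t)=O(n^{1/2+\eps}\sqrt B)$ steps. Each step is a set of independent tasks that use $O(1)$ I/Os and $O(B)$ internal memory, and there are $O(n^2/B)$ tasks in total. Distributing the tasks of each step evenly over the $p$ processors gives the bound.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We have shown that SSSP with non-negative real weights has a randomized parallel algorithm with linear work and sublinear depth on all directed graphs with $m\ge n\log^cn$ edges. For a weight matrix and $B\le n^{1/13}$, the algorithm also matches the I/O cost of reading the input on polynomially many processors. Both results come from forecasting when edges become useless, which makes it unnecessary to sort them.

Two questions remain. The first is whether $O(m+n\log n)$ work and $o(n)$ depth can be achieved together below our density threshold, where the $n\log^{O(1)}n$ term dominates our work. The second is whether randomization can be avoided. Our constants, including $c$, are large, and we have not evaluated the algorithm experimentally.

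\end{document}
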